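# Sparsifying the Personalized PageRank Matrix: The Exact Exponent for Bounded Degree and the Cost of Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding method PSNE (Lin et al., CIKM 2024) replaces the Personalized PageRank (PPR) matrix by a sparse matrix before factorizing it. Its cost grows as $\epsilon^{-2}$ in the accuracy $\epsilon$, as does the size of optimal general-purpose spectral sparsifiers. We determine how far this can be improved for unweighted graphs and a fixed decay factor $\alpha$. For fixed maximum degree $\Delta\ge3$ and small $\epsilon$, the worst-case number of nonzeros is $\Theta(n\min\{n,\epsilon^{-\theta}\})$, where

$$\theta=\frac{\ln(\Delta-1)}{\operatorname{arccosh}\dfrac{\Delta}{2(1-\alpha)\sqrt{\Delta-1}}}<2 .$$

This holds for Frobenius error $\epsilon\sqrt n$, for operator-norm error $\epsilon$, and for $(1\pm\epsilon)$ spectral approximation by a symmetric matrix. For the last two notions, we give an algorithm whose expected time on *every* bounded-degree graph is within logarithmic factors of the size of the sparsest valid output. On graph sequences with a Galton–Watson local limit of finite mean degree, a Frobenius exponent below 2 is possible exactly when the degree has a finite moment of order above 1. On arbitrary graphs we find the worst case in every Schatten $p$-norm with $p\ge2$. Planar graphs can require order $n/\epsilon^2$ nonzeros in Frobenius norm and $n^{3/2}/\epsilon$ in operator norm, both capped at $n^2$.

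## 1 Introduction

Many network embedding methods factorize a matrix of node proximities, and the PPR matrix $\Pi$ is a common choice. It is dense even when the graph is sparse, so it must be approximated first. On a graph with $n$ nodes and $m$ edges, PSNE [1] samples short paths with geometrically distributed lengths, truncated at $T$. Its analysis takes $O(Tm\log n/\epsilon^2)$ paths, obtains a spectral sparsifier, and derives Frobenius error $O(\epsilon\sqrt n)$ plus a truncation term. A *multiple-perspective* step then mixes each row with the rows of its neighbors.

Two questions remain. (1) **Does geometric decay reduce the number of nonzeros needed by a power of $1/\epsilon$?** PSNE attributes part of its sample efficiency to this decay, but its bound has the same exponent 2 as the bound for any random-walk polynomial. (2) **Can the Frobenius guarantee be strengthened to the operator norm?** This norm controls how far singular values move, and the proof in [1] asserts such a bound as an intermediate step.

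We answer both questions. Table 1 illustrates the first answer at $\alpha=0.35$, the value PSNE uses on four of its five datasets.

**Table 1.** Exponent of $1/\epsilon$ in the number of nonzeros per node.

| Maximum degree $\Delta$ | 3 | 10 | 100 |
|---|---|---|---|
| Path sampling and general sparsifiers [1, 2, 5] | 2 | 2 | 2 |
| Polynomial approximation [7] | 0.70 | 2.21 | 4.61 |
| Optimal exponent $\theta$ | **0.65** | **1.38** | **1.68** |

Our contributions, all for unweighted graphs and fixed $\alpha$, are the following.

- We find the optimal worst-case size for fixed maximum degree, up to constant factors (Theorem 1). The lower bound covers arbitrary real matrices, even with the multiple-perspective step. If a spectral sparsifier must have nonnegative edge weights, our upper bound loses a power of $\log(1/\epsilon)$.
- We characterize the Galton–Watson local limits that allow a Frobenius exponent below 2 (Theorem 2). They include every power law with exponent above 2.
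- We settle the worst case over all graphs for Schatten norms with $p\ge2$ (Theorem 3). Only the Frobenius norm always permits size nearly linear in $n$. In particular, the intermediate bound in [1] cannot hold.
- We give an algorithm that is optimal on each bounded-degree input, up to logarithmic factors, for operator-norm and spectral approximation (Theorem 4).

## 2 Related Work

### 2.1 Spectral Sparsification

Cheng et al. [2] introduced the path sampler used by NetSMF [3] and PSNE. Batson, Spielman and Srivastava [5] showed that $O(n/\epsilon^2)$ edges suffice for any weighted graph. This is tight for complete graphs [5, 6]. The PPR matrix of a connected graph also defines a complete weighted graph, but we show that bounded degree makes it polynomially easier to sparsify.

### 2.2 Entrywise Matrix Sparsification

Demko, Moss and Smith [7] approximate inverses of sparse matrices by polynomials. For PPR their method gives exponent $\ln(\Delta-1)/\operatorname{arccosh}(1/(1-\alpha))$. This exceeds $\theta$ because $\Delta>2\sqrt{\Delta-1}$.

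The upper bound in Theorem 3 is the rounding of Arora, Hazan and Kale [8], followed by interpolation. Our contribution there is the matching PPR example. Braverman et al. [9] prove worst-case bounds for numerically sparse matrices. Their lower bound, like ours in Theorem 1, counts the entries that a sparse matrix misses in rows with power-law decay. Krauthgamer and Sapir [10] compare Schatten norms for general matrices.

### 2.3 Approximation of PPR Vectors

STRAP [4] builds its matrix by local push [12]. Gleich, Kloster and Nassar [11] study the sparsity of a single PPR vector under $\ell_1$ error. Recent optimal and instance-optimal bounds [14–16] concern the cost of estimating one entry, row or column. We bound the size of an approximation to the whole matrix.

Our algorithm follows FORA [13] in running random walks after push. It adds a stopping rule for each row and a rule for combining the two estimates of each pair. We also use the classical Green function of the regular tree [19] and Stechkin's thresholding argument [20].

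## 3 Preliminaries

Graphs are simple, undirected and unweighted, with no isolated nodes. Let $A$ be the adjacency matrix, $D=\operatorname{diag}(d_u)$, $L=D-A$, $P=D^{-1}A$, and $c=1-\alpha\in(0,1)$. An *$\alpha$-walk* stops with probability $\alpha$ before each step. The PPR matrix

$$\Pi=\alpha\sum_{t\ge0}c^tP^t=\alpha(I-cP)^{-1}$$

lists the probabilities of its endpoints, and $d_u\Pi_{uv}=d_v\Pi_{vu}$.

The matrix $L_\Pi=D(I-\Pi)$ is the Laplacian with edge weights $d_u\Pi_{uv}$. It is $c$ times the random-walk polynomial of PSNE without truncation. Edges of $G$ have weight at least $\alpha c$, and $D\Pi$ is positive definite, so

$$\alpha cL\preceq L_\Pi\preceq D. \tag{1}$$

The multiple-perspective step multiplies on the left by a matrix $\Lambda$. It has diagonal $\Lambda_{uu}=1/(d_u+1)$, entries $\Lambda_{uv}=w_{uv}/\sqrt{(d_u+1)(d_v+1)}$ on edges, and zeros elsewhere. We allow any pattern similarities $w_{uv}\in[0,1]$. Entrywise comparison with the normalized adjacency matrix of $A+I$ gives $\|\Lambda\|\le1$, where $\|\cdot\|$ is the operator norm.

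**Problem Statement.** Write $\operatorname{nnz}$ for the number of nonzeros and $\|\cdot\|_{S_p}$ for the $\ell_p$ norm of the singular values, with $2\le p\le\infty$. We study three quantities.

- $s_p(G,\epsilon)$ is the least $\operatorname{nnz}(B)$ with $\|\Pi-B\|_{S_p}\le\epsilon n^{1/p}$.
- $s_p^\Lambda(G,\epsilon)$ is the least $\operatorname{nnz}(B)$ with $\|\Lambda\Pi-\Lambda B\|_{S_p}\le\epsilon n^{1/p}$.
- $s_{\rm sp}(G,\epsilon)$ is the least $\operatorname{nnz}(\tilde L)$ over symmetric $\tilde L$ with $(1-\epsilon)L_\Pi\preceq\tilde L\preceq(1+\epsilon)L_\Pi$. We call such a matrix an *$\epsilon$-spectral approximation*.

Thus $s_2$ corresponds to the Frobenius guarantee of PSNE, and

$$s_2^\Lambda\le s_p^\Lambda\le s_p\le s_\infty. \tag{2}$$

We use three published results.

**Fact A [5].** For $0<\gamma<1$, every $n$-node Laplacian $H$ with nonnegative weights has a Laplacian $\tilde H$ with nonnegative weights, $O(n/\gamma^2)$ edges, and $(1-\gamma)H\preceq\tilde H\preceq(1+\gamma)H$.

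**Fact B [17, Theorem 1.6].** Let $X_i$ be independent centered $n\times n$ matrices with $\|X_i\|\le R$. Suppose $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $\sigma^2$. Then $\Pr[\|\sum X_i\|\ge t]\le2n\exp\big(-\frac{t^2/2}{\sigma^2+Rt/3}\big)$.

**Fact C [18, Corollary 3.3].** An $n\times n$ matrix $X$ with independent centered entries in $[-\delta,\delta]$ has $\mathbb E\|X\|=O(\delta\sqrt n)$.

Constants below may depend on $\alpha$, and on $\Delta$ when the degree is bounded by $\Delta$.

## 4 Tight Bounds for PPR Sparsification

### 4.1 Sparsification under a Degree Bound

Fix $\Delta\ge3$ and put $b=\Delta-1$. Let $z$ be the smaller positive root of

$$bz+1/z=\Delta/c, \tag{3}$$

and let $\rho=bz$. The left side equals $\Delta$ at $z=1/b$, so $\rho<1$. Dividing (3) by $2\sqrt b$ shows that the exponent $\theta$ of the abstract satisfies

$$b^{-1/\theta}=z\sqrt b=\rho/\sqrt b. \tag{4}$$

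In particular, $0<\theta<2$.

**Theorem 1 [Exact Exponent].** *Fix $\alpha$ and $\Delta\ge3$. There is $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$, where $s$ is any of $s_p$, $s_p^\Lambda$ and $s_{\rm sp}$.*

1. *Every graph of maximum degree at most $\Delta$ has $s(G,\epsilon)=O(n\min\{n,\epsilon^{-\theta}\})$.*
2. *For every even $n\ge24$, some such graph has $s(G,\epsilon)=\Omega(n\min\{n,\epsilon^{-\theta}\})$, for all pattern similarities.*
3. *Every such graph has an $\epsilon$-spectral approximation that is a Laplacian with nonnegative weights and $O(n\epsilon^{-\theta}\log^{2\theta}(1/\epsilon))$ edges.*

Throughout this subsection, degrees are at most $\Delta$. A ball of radius $r$ therefore has at most $3b^r$ nodes. The bounds match because the same number $z$ controls how small an entry can be and how much mass can travel far.

**Lemma 1.** *For all nodes $u,v$ and integers $r\ge0$,*

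$$\Pi_{vu}\ge\alpha z^{\operatorname{dist}(u,v)},\qquad\sum_{w:\operatorname{dist}(u,w)\ge r}\Pi_{uw}=O(\rho^r).$$

*Proof.* At distance $k\ge1$ from $u$, a random step reaches distance $k-1$ with probability at least $1/\Delta$. It never goes beyond distance $k+1$.

Let $h(v)=\alpha z^{\operatorname{dist}(u,v)}$, with $z^\infty=0$. At distance $k\ge1$, equation (3) gives

$$c(Ph)(v)\ge\frac{\alpha c}{\Delta}(z^{k-1}+bz^{k+1})=h(v).$$

Since $h(u)=\alpha$, we have $(I-cP)h\le\alpha e_u$. Multiplying by the nonnegative matrix $(I-cP)^{-1}$ proves the first claim.

For the second, use the increasing function $g(k)=\rho^{-k}+1/(\alpha\rho)$. Since $\rho+b/\rho=\Delta/c$, we have $\frac c\Delta(g(k-1)+bg(k+1))\le g(k)$ for $k\ge1$. Also $cg(1)\le g(0)$. Let $k_t$ be the distance from $u$ of a simple random walk started there. Then $c^tg(k_t)$ is a nonnegative supermartingale. Let $\tau$ be the first time that $k_t=r$. By optional stopping, an $\alpha$-walk reaches distance $r$ with probability $\mathbb Ec^\tau\le g(0)/g(r)\le g(0)\rho^r$. ∎

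The next lemma converts additive error into relative error at constant cost.

**Lemma 2.** *(a) For $\epsilon<1$, we have $s_{\rm sp}(G,\epsilon)\ge\max\{n,\,s_\infty(G,\sqrt\Delta\,\epsilon)\}$.*

*(b) From any $B$ with $\|\Pi-B\|\le\epsilon$, one can build an $O(\epsilon)$-spectral approximation in time and size $O(n+\operatorname{nnz}(B))$.*

*Proof.* (a) By (1), an $\epsilon$-spectral approximation $\tilde L$ has a positive diagonal and satisfies $\|D^{-1/2}(\tilde L-L_\Pi)D^{-1/2}\|\le\epsilon$. So $B=I-D^{-1}\tilde L$ has at most $\operatorname{nnz}(\tilde L)$ nonzeros, and $\|\Pi-B\|\le\sqrt\Delta\,\epsilon$.

(b) Put $\lambda=c/\alpha$. From $(I-cP)\Pi=\Pi(I-cP)=\alpha I$ we get $I-\Pi=\lambda D^{-1}L\Pi=\lambda\Pi D^{-1}L$. Hence

$$L_\Pi=\lambda L\Pi=\lambda L-\lambda^2L(\Pi D^{-1})L.$$

The matrix $\Pi D^{-1}$ is symmetric, so $S=\frac12(BD^{-1}+D^{-1}B^\top)$ is within $\epsilon$ of it. Set $\tilde L=\lambda L-\lambda^2LSL$. Each nonzero of $S$ contributes to at most $(\Delta+1)^2$ entries. For every vector $\xi$,

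$$|\xi^\top(\tilde L-L_\Pi)\xi|\le\lambda^2\epsilon\|L\xi\|^2\le2\Delta\lambda^2\epsilon\,\xi^\top L\xi\le\frac{2\Delta\lambda^2}{\alpha c}\,\epsilon\,\xi^\top L_\Pi\xi. \qquad∎$$

The hard instances come from a standard exploration of random matchings, given in the Appendix.

**Lemma 3.** *If $n\ge24b^r$ is even, some $n$-node graph of maximum degree at most $\Delta$ has at least $nb^r/2$ ordered pairs at distance $r$.*

*Proof of Theorem 1, parts 1 and 2.* For part 1, take $r\ge1$ and split $L_\Pi=L_{\le r}+L_{>r}$ according to the distance in $G$ between the endpoints of each weighted edge. Keep $L_{\le r}$, and apply Fact A to $L_{>r}$ with $\gamma=b^{-r/2}$. The resulting Laplacian $\tilde L_r$ has $O(nb^r)$ nonzeros, and

$$-b^{-r/2}L_{>r}\preceq\tilde L_r-L_\Pi\preceq b^{-r/2}L_{>r}. \tag{5}$$

By Lemma 1, the weighted degrees of $L_{>r}$ are $O(\rho^r)$, and hence so is its norm. By (4), $B=I-D^{-1}\tilde L_r$ satisfies $\|\Pi-B\|=O(b^{-r/\theta})$. The error is thus at most $\epsilon$ for some $r$ with $b^r=O(\epsilon^{-\theta})$. Part 1 now follows from (2), Lemma 2(b) and the trivial bound $n^2$.

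For part 2, let $a=\alpha/(2\Delta+2)$ and $\epsilon<a$. Take the largest $r\ge0$ with $24b^r\le n$ and $ab^{-r/\theta}>\epsilon$. Then $b^r=\Omega(\min\{n,\epsilon^{-\theta}\})$.

Use the graph of Lemma 3. Since $\Lambda\Pi\ge\Pi/(\Delta+1)$ entrywise, Lemma 1 gives $nb^r/2$ entries of $\Lambda\Pi$ that are at least $2az^r$. Suppose $\operatorname{nnz}(B)\le nb^r/(4\Delta+4)$. Then $\operatorname{nnz}(\Lambda B)\le nb^r/4$, so $\Lambda B$ vanishes on at least $nb^r/4$ of those entries. Therefore

$$\|\Lambda\Pi-\Lambda B\|_F\ge\sqrt{nb^r/4}\cdot2az^r=ab^{-r/\theta}\sqrt n>\epsilon\sqrt n.$$

This bounds $s_2^\Lambda$. The other quantities follow from (2) and Lemma 2(a). ∎

Part 3 is proved in the Appendix.

**Remark.** The sampler of PSNE cannot reach this exponent. Each of its $N$ samples has a given edge $\{u,v\}$ as its pair of endpoints with probability between $\alpha/m$ and $\Delta/m$. Such a sample adds $\Theta(m/N)$ to entry $(u,v)$. For $m\ge2\Delta$, summing the binomial variances over edges gives mean squared Frobenius error $\Omega(n^2/N)$. Bringing this down to $\epsilon^2n$ takes $N=\Omega(n/\epsilon^2)$.

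### 4.2 From Bounded Degree to Hubs

We first consider hubs that are placed at random. Let $Z$ be a positive integer random variable with finite mean, and define $Z^*$ by $\Pr[Z^*=k]=k\Pr[Z=k]/\mathbb EZ$. In the *unimodular Galton–Watson tree*, the root has degree $Z$, and every other node independently has degree distributed as $Z^*$.

A sequence of graphs *converges locally* to this tree if, for each $R$, the radius-$R$ ball around a uniform node converges in distribution to the corresponding ball of the tree. Sparse Erdős–Rényi and configuration-model graphs have such limits once isolated nodes are removed [21].

**Theorem 2 [Galton–Watson Limits].** *Fix $\alpha$, and let the $n$-node graphs $G_n$ converge locally to this tree. The following are equivalent.*

1. *$\mathbb EZ^{1+\kappa}<\infty$ for some $\kappa>0$.*
2. *There are $C$ and $0<\theta'<2$ with $\limsup_n s_2(G_n,\epsilon)/n\le C\epsilon^{-\theta'}$ for all $\epsilon\in(0,1)$.*

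The proof is in the Appendix. When hubs are placed adversarially, the saving disappears and the norms separate.

**Theorem 3 [Arbitrary Degrees].** *Fix $\alpha$. Let $n\ge20$, $2\le p\le\infty$ and $0<\epsilon\le\epsilon_0(\alpha)$. Put $H=(n^{1/2-1/p}/\epsilon)^{p/(p-1)}$, read as $\sqrt n/\epsilon$ for $p=\infty$. Over all $n$-node graphs,*

$$\max_G s_p(G,\epsilon)=\Theta(n\min\{n,H\}).$$

*The lower bound holds on a connected planar graph with at most $2n$ edges. It also holds for $s_p^\Lambda$ with any pattern similarities.*

*Proof.* For the lower bound, let $\ell=\lfloor(n-1)/4\rfloor\ge n/5$ and $1\le K\le\ell$. Build the graph around a center $o$:

- Attach $\ell$ paths of length two to $o$, and call their far ends *tips*.
- Add $K$ *hubs* and $\ell$ connectors. Join each connector to $o$ and to one hub, giving every hub at least $\lfloor\ell/K\rfloor\ge n/(10K)$ connectors.
- Make all remaining nodes leaves of $o$.

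This graph is connected and planar, with at most $2n$ edges. A four-step walk from a given tip ends at a given hub with probability at least $1\cdot\frac12\cdot\frac1{10K}\cdot\frac12$. Tips have $\Lambda_{uu}=1/2$. Hence every entry in the $\ell\times K$ tip–hub block of $\Lambda\Pi$ is at least $a/K$, where now $a=\alpha c^4/80$.

A tip's row of $\Lambda B$ combines two rows of $B$, and different tips use disjoint pairs. So the block of $\Lambda B$ has at most $\operatorname{nnz}(B)$ nonzeros. If $\operatorname{nnz}(B)\le\ell K/2$, the error on the block has Frobenius norm at least $a\sqrt{n/(10K)}$. It has rank at most $K$, and passing to a submatrix cannot increase a Schatten norm. Thus

$$\|\Lambda\Pi-\Lambda B\|_{S_p}\ge aK^{1/p-1}\sqrt{n/10}.$$

Since $p/(p-1)\le2$, this exceeds $\epsilon n^{1/p}$ whenever $K<a^2H/10$. Choose $K=\min\{\ell,\lfloor a^2H/20\rfloor\}$. This is positive for $\epsilon\le a^2/20$, because $H\ge1/\epsilon$. The lower bound follows, using (2).

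For the upper bound, independently round every entry of $\Pi$ below $\delta$ to $0$ or $\delta$, preserving its mean [8]. Call the result $B$, and let $X=B-\Pi$. The entries of $\Pi$ sum to $n$, so $\mathbb E\operatorname{nnz}(B)\le n/\delta$ and $\mathbb E\|X\|_F^2\le n\delta$. Fact C gives $\mathbb E\|X\|=O(\delta\sqrt n)$. By Markov's inequality, some outcome meets all three bounds within a factor 4. For that outcome,

$$\|X\|_{S_p}\le\|X\|_F^{2/p}\|X\|^{1-2/p}=O(\sqrt n\,\delta^{1-1/p}).$$

Take $1/\delta$ to be a large constant times $H$. ∎

**Remark.** The proof of the Frobenius bound in [1] asserts that all singular values of the error in the truncated PPR matrix are $O(\epsilon)$. That step drops a factor $\sqrt{d_{\max}/d_{\min}}$. Our lower bound uses only four-step walks, so it applies to every truncation $T\ge4$. For small fixed $\epsilon$, the asserted bound therefore needs $\Omega(n^{3/2})$ nonzeros on a graph with $O(n)$ edges. The Frobenius target itself remains attainable with $O(n/\epsilon^2)$ nonzeros.

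### 4.3 Our Sparsifier and Theoretical Analysis

We return to maximum degree $\Delta$. Define the cost of row $u$ by

$$\phi_\epsilon(u)=\min_{S\subseteq V}\Big(|S|+\epsilon^{-2}\Big(\sum_{v\notin S}\Pi_{uv}\Big)^2\Big).$$

These costs give a lower bound on each individual graph.

**Lemma 4.** *Every graph satisfies $\sum_u\phi_\epsilon(u)\le3s_\infty(G,\epsilon)+2n$.*

*Proof.* Let $X=B-\Pi$ have norm at most $\epsilon$. Let $S_u$ be the support of row $u$ of $B$, and put $t_u=\sum_{v\notin S_u}\Pi_{uv}$. Each row of $X$ has Euclidean norm at most $\epsilon$, so

$$t_u=\sum_{v\in S_u}X_{uv}-(X\mathbf1)_u\le\epsilon\sqrt{|S_u|}+|(X\mathbf1)_u|.$$

Since $\|X\mathbf1\|^2\le\epsilon^2n$, we get $\sum_ut_u^2\le2\epsilon^2(\operatorname{nnz}(B)+n)$. Now use $S=S_u$ in the definition of $\phi_\epsilon(u)$. ∎

Algorithm 1 meets this bound up to logarithmic factors. For each source it keeps a reserve $x$ and a residual $y$, both row vectors. A *push* at $v$ adds $\alpha y(v)$ to $x(v)$, adds $cy(v)/d_v$ to the residual of each neighbor, and sets $y(v)=0$.

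> **Algorithm 1: Push-and-Walk Sparsifier**
>
> **Input:** $G$, $\alpha$, $\epsilon$. **Output:** a sparse matrix $B$.
>
> 1. Set $\eta=\epsilon/(C\ln n)$ for a large constant $C=C(\Delta)$.
> 2. For each node $u$:
>    - Start with $x_u=0$ and $y_u=e_u^\top$.
>    - For $\delta=1,\frac12,\frac14,\dots$, push nodes with residual above $\delta$ until none remain. Stop after the first phase with $\delta^2\operatorname{nnz}(x_u)+\delta\|y_u\|_1\le\eta^2$, and call its threshold $\delta_u$.
>    - Run $k_u=\lceil\|y_u\|_1/\delta_u\rceil$ independent $\alpha$-walks from the distribution $y_u/\|y_u\|_1$.
>    - Form row $u$ of $\hat\Pi$ from $x_u$ by adding $\|y_u\|_1/k_u$ at each endpoint.
> 3. Set $B_{uv}=\hat\Pi_{uv}$ if $\delta_u\le\delta_v$, and $B_{uv}=(d_v/d_u)\hat\Pi_{vu}$ otherwise. Store only nonzeros.

**Theorem 4 [Optimality on Every Input].** *Fix $\alpha$ and $\Delta$. Let $G$ have maximum degree at most $\Delta$, and let $0<\epsilon<\alpha$. With probability at least $1-1/n$, Algorithm 1 returns $B$ with $\|\Pi-B\|\le\epsilon$. Its expected time, with unit-cost arithmetic, is*

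$$O\big(s_\infty(G,\epsilon)\log^3(n/\epsilon)\big).$$

*An $\epsilon$-spectral approximation, possibly with signed weights, can be found with the same probability in expected time $O(s_{\rm sp}(G,\epsilon)\log^3(n/\epsilon))$.*

*Proof.* Since $\Pi=\alpha I+cP\Pi$, pushes preserve the invariant

$$\Pi_{u\cdot}=x_u+y_u\Pi,\qquad x_u,y_u\ge0. \tag{6}$$

*Time.* Fix $u$ and let $f(\delta)=\sum_v\min\{1,\Pi_{uv}/\delta\}$. After phase $\delta$, every node in the support of $x_u$ has $\Pi_{uv}\ge\alpha\delta$. Also $y_u(v)\le\min\{\delta,\Pi_{uv}/\alpha\}$, by (6) and $\Pi_{vv}\ge\alpha$. Hence

$$\operatorname{nnz}(x_u)\le f(\delta)/\alpha,\qquad\|y_u\|_1\le\delta f(\delta)/\alpha.$$

Suppose the stopping test fails, as it does at $\delta=1$. Then $\eta^2<2\delta^2f(\delta)/\alpha$. Since $f(\delta)\le1/\delta$, this can happen in only $O(\log(1/\eta))$ phases. For any set $S$, with $t=\sum_{v\notin S}\Pi_{uv}$, it also gives

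$$f(\delta)\le|S|+\frac t\delta\le|S|+\frac t\eta\sqrt{\frac{2f(\delta)}\alpha}\le|S|+\frac{f(\delta)}2+\frac{t^2}{\alpha\eta^2}.$$

So $f(\delta)=O(\phi_\eta(u))$ whenever the test fails.

Each push in the next phase removes at least $\alpha\delta/2$ of residual mass, so that phase makes $O(f(\delta))$ pushes. Initializing its queue costs the same order. The number of walks is at most $1+2f(2\delta_u)/\alpha=O(\phi_\eta(u))$, and each has constant expected length.

The total expected time is therefore $O(\log(1/\eta)\sum_u\phi_\eta(u))$. We have $\phi_\eta\le(\epsilon/\eta)^2\phi_\epsilon$. We also have $s_\infty\ge n$, because $\Pi_{uu}>\epsilon$ rules out zero rows. Lemma 4 now gives the stated time.

*Error.* By (6), $\mathbb E\hat\Pi=\Pi$. Let $E_1$ and $E_2$ be $\hat\Pi-\Pi$ restricted to the pairs with $\delta_u\le\delta_v$ and $\delta_u<\delta_v$, respectively. Then $B-\Pi=E_1+D^{-1}E_2^\top D$, so

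$$\|B-\Pi\|\le\|E_1\|+\Delta\|E_2\|.$$

Each $E_i$ is a sum of independent matrices $W-\mathbb EW$, one for each walk. For a walk of source $u$, the matrix $W$ has at most one nonzero, of size at most $\delta_u$. The stopping test gives $\delta_u\le\eta$, since $x_u\ne0$.

Both $\sum\mathbb EWW^\top$ and $\sum\mathbb EW^\top W$ are diagonal. Entry $u$ of the first is at most $\delta_u\|y_u\|_1\le\eta^2$.

For the second, note that $\Pi_{uv}\le\Delta\Pi_{vu}$, so columns of $\Pi$ sum to at most $\Delta$. Together with (6), this gives $(y_u\Pi)(v)\le\Delta\min\{\delta_u,\Pi_{vu}\}$. Entry $v$ is thus at most

$$\sum_{u:\delta_u\le\delta_v}\delta_u(y_u\Pi)(v)\le\Delta\delta_v\sum_u\min\{\delta_v,\Pi_{vu}\}\le\Delta\delta_v\big(\delta_v\operatorname{nnz}(x_v)+\|y_v\|_1\big)\le\Delta\eta^2.$$

The middle inequality holds because row $v$ of $\Pi$ has mass at most $\|y_v\|_1$ outside the support of $x_v$.

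Centering only decreases these second moments in the semidefinite order. Apply Fact B with $R=2\eta$, $\sigma^2=\Delta\eta^2$ and $t=\epsilon/(\Delta+1)$. For large $C$, each $\|E_i\|$ exceeds $t$ with probability at most $1/(2n)$.

For the spectral statement, run the algorithm with a small constant multiple of $\epsilon$ and apply Lemma 2(b). Changing $\epsilon$ by a constant factor changes $\phi_\epsilon$ by at most a constant factor. Lemma 4 at accuracy $\sqrt\Delta\,\epsilon$ and Lemma 2(a) then bound the time. ∎

## 5 Conclusion

For fixed $\alpha$ and maximum degree, geometric decay lowers the exponent of $1/\epsilon$ from 2 to $\theta$. No sparse matrix does better in the worst case, even with a multiple-perspective step. Without a degree bound, the exponent 2 is optimal in Frobenius norm, and every Schatten norm with $p>2$ costs an extra power of $n$.

These results concern the proximity matrix before PSNE's logarithmic filter, and we make no claim about classification accuracy. Whether the logarithmic factor in part 3 of Theorem 1 is necessary remains open.

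## 6 Appendix

### 6.1 Bounded-Degree Graphs

**The Proof of Lemma 3.** Take the union of $\Delta$ independent uniform perfect matchings and merge parallel edges. Each node has one *slot* for each matching. Explore breadth first from a node $u$. Stage $j$ reveals, one at a time, the partners of the unmatched slots at distance $j-1$.

Call a revelation *bad* if the partner was already discovered. Stage $j$ has at most $\Delta b^{j-1}$ revelations, each bad with conditional probability at most $3b^j/n$. So the number $Y_j$ of bad ones satisfies $\mathbb EY_j\le3\Delta b^{2j-1}/n$.

Let $U_j$ count the unmatched slots at distance $j$ after stage $j$, with $U_0=\Delta$. A good revelation turns one slot at distance $j-1$ into $b$ slots at distance $j$. A bad one consumes two slots, each at distance $j-1$ or $j$. Hence $U_j\ge b(U_{j-1}-2Y_j)$, and

$$\mathbb EU_r\ge\Delta b^r\Big(1-\frac6n\sum_{j=1}^rb^j\Big)\ge\Delta b^r\Big(1-\frac{12b^r}n\Big)\ge\frac{\Delta b^r}2.$$

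At least $U_r/\Delta$ nodes lie at distance $r$ from $u$. Sum over $u$ and choose an outcome that is at least the expectation. ∎

**The Proof of Theorem 1, part 3.** We show that $L_{>r}\preceq O(r^2\rho^r)L$ for $r\ge1$. Start from

$$\xi^\top L_{>r}\xi=\frac12\sum_{\operatorname{dist}(u,v)>r}d_u\Pi_{uv}(\xi_u-\xi_v)^2.$$

Expand $\Pi_{uv}$ over walks $v_0,\dots,v_t$, and use $(\xi_{v_0}-\xi_{v_t})^2\le t\sum_i(\xi_{v_i}-\xi_{v_{i+1}})^2$. Such a walk has weight $\alpha c^t/(d_{v_1}\cdots d_{v_{t-1}})$. As in path sampling [2], cut it at the edge $(v_i,v_{i+1})$ and reverse the first piece. This gives

$$\xi^\top L_{>r}\xi\le\frac c\alpha\sum_{\{w,w'\}\in E}(\xi_w-\xi_{w'})^2\;\mathbb E\big[(\tau+\tau'+1)\mathbf 1\{\operatorname{dist}(X,X')>r\}\big].$$

Here $X,X'$ are the endpoints, and $\tau,\tau'$ the lengths, of independent $\alpha$-walks from $w$ and $w'$.

The event requires $\operatorname{dist}(w,X)\ge j$ and $\operatorname{dist}(w',X')\ge r-j$ for some $0\le j\le r$. By Lemma 1, it has probability $O(r\rho^r)$. Outcomes with $\tau+\tau'\le Cr$ thus contribute $O(r^2\rho^r)$ to the expectation. The others contribute at most $\sum_{t>Cr}(t+1)^2c^t$, which is $O(\rho^r)$ for a large constant $C$. This proves the claim.

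By (1), (4) and (5), the Laplacian $\tilde L_r$ is an $O(r^2b^{-r/\theta})$-spectral approximation. Its error is at most $\epsilon$ for some $r$ with $b^r=O(\epsilon^{-\theta}\log^{2\theta}(1/\epsilon))$. ∎

### 6.2 Galton–Watson Limits

**The Proof of Theorem 2.** Constants here may depend on the law of $Z$. Minimizing entry by entry shows that

$$J_n(\delta):=\frac1n\min_B\big(\|\Pi-B\|_F^2+\delta^2\operatorname{nnz}(B)\big)=\frac1n\sum_{u,v}\min\{\Pi_{uv},\delta\}^2.$$

For fixed $u$, the sum over $v$ is at most $\delta$. The radius-$R$ ball around $u$ determines it to within $2\delta c^{R+1}$. Local convergence therefore gives

$$J_n(\delta)\to J(\delta):=\mathbb E\sum_v\min\{\pi_v,\delta\}^2,$$

where $\pi$ is the PPR vector of the root of the tree.

*(1) implies (2).* We may assume $\kappa<1$. Let $v$ have depth $|v|=k$, with path $v_0,\dots,v_k$ from the root. An $\alpha$-walk from $v_i$ visits $v_i$ at most $1/\alpha$ times in expectation. It therefore reaches $v_{i+1}$ with probability at most $1/(\alpha d_{v_i})$. The strong Markov property gives $\pi_v\le\prod_{i<k}1/(\alpha d_{v_i})$.

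Put $M=\alpha^{-1}\max\{\mathbb EZ^\kappa,\mathbb E(Z^*)^\kappa\}<\infty$. Independence of the degrees and the geometric length of the walk give, respectively,

$$\mathbb E\sum_{|v|=k}\pi_v^{1-\kappa}\le M^k,\qquad\mathbb E\sum_{|v|=k}\pi_v\le c^k.$$

Choose $t\in(0,1)$ with $M^tc^{1-t}<1$, and let $q=1-t\kappa$. By Hölder's inequality,

$$Q:=\mathbb E\sum_v\pi_v^q\le\sum_k(M^tc^{1-t})^k<\infty.$$

Hence $J(\delta)\le Q\delta^{2-q}$. Choose $\delta$ so that this bound equals $\epsilon^2/2$. For large $n$, the minimizer in $J_n(\delta)$ has error at most $\epsilon\sqrt n$. It has at most $n\epsilon^2/\delta^2=O(n\epsilon^{-2q/(2-q)})$ nonzeros, and $2q/(2-q)<2$.

*(2) implies (1).* For $0<\delta<1$, take $\epsilon=\delta^{2/(2+\theta')}$. Then

$$J(\delta)\le\epsilon^2+C\delta^2\epsilon^{-\theta'}=O(\delta^{1+\kappa}),\qquad\kappa=\frac{2-\theta'}{2+\theta'}.$$

Fix $d$ with $\Pr[Z=d]>0$, and let $x\ge2$. Suppose the root has degree $d$ and its first child has degree in $[x,2x)$. Then at least $x/2$ nodes have $\pi_v\ge\alpha c^2/(2dx)$. Thus $J(1/x)=\Omega(\Pr[x\le Z^*<2x]/x)$, which forces $\Pr[x\le Z^*<2x]=O(x^{-\kappa})$. Summing over powers of two gives $\mathbb E(Z^*)^{\kappa/2}<\infty$, that is, $\mathbb EZ^{1+\kappa/2}<\infty$. ∎

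## References

1. L. Lin, Y. Yu, Z. Wang, Z. Wang, Y. Zhao, J. Zhao, T. Jia. PSNE: Efficient spectral sparsification algorithms for scaling network embedding. CIKM 2024. arXiv:2408.02705.
2. D. Cheng, Y. Cheng, Y. Liu, R. Peng, S.-H. Teng. Spectral sparsification of random-walk matrix polynomials. arXiv, 2015.
3. J. Qiu et al. NetSMF: Large-scale network embedding as sparse matrix factorization. WWW 2019.
4. Y. Yin, Z. Wei. Scalable graph embeddings via sparse transpose proximities. KDD 2019.
5. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
6. N. Srivastava, L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. SODA 2018.
7. S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. Math. Comp., 1984.
8. S. Arora, E. Hazan, S. Kale. A fast random sampling algorithm for sparsifying matrices. RANDOM 2006.
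9. V. Braverman, R. Krauthgamer, A. Krishnan, S. Sapir. Near-optimal entrywise sampling of numerically sparse matrices. arXiv:2011.01777.
10. R. Krauthgamer, S. Sapir. Comparison of matrix norm sparsification. arXiv:2201.12874.
11. D. Gleich, K. Kloster, H. Nassar. Localization in seeded PageRank. arXiv:1509.00016.
12. R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.
13. S. Wang, R. Yang, X. Xiao, Z. Wei, Y. Yang. FORA: Simple and effective approximate single-source personalized PageRank. KDD 2017.
14. C. Bertram, M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843.
15. C. Bertram, M. V. Jensen, M. Thorup, H. Wang, S. Yan. Instance-optimality of single-pair personalized PageRank. arXiv:2611.12198.
16. G. Cui, Z. Wei, M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.
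17. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
18. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab., 2016.
19. W. Woess. *Random Walks on Infinite Graphs and Groups.* Cambridge University Press, 2000.
20. R. DeVore. Nonlinear approximation. Acta Numerica, 1998.
21. R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.
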